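\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\mathbb{R}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ov}{\bar{v}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qua}{\operatorname{quad}}
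\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\as}[1]{{\rm\textbf{(#1)}}}

\title{\bf Variational Convexity and Tilt Stability via Quadratic Bundles without Assuming Prox-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. The known characterizations of variational $s$-convexity via quadratic bundles assume prox-regularity, which is itself variational convexity at some level. We remove this assumption. For every lower semicontinuous function on $\R^n$ and every real $s$, variational $s$-convexity is shown to be equivalent to the nonnegativity of a rescaled quadratic bundle together with two requirements that contain no uniform curvature bound. The first is a subgradient inequality with a linear error whose slope is smaller than the radius of the subgradient localization. The second is that almost every convexified subgradient be proximal. Neither can be dropped, and the threshold for the slope is sharp. Both hold automatically for semialgebraic functions that are either amenable or Lipschitz continuous and Clarke regular. We deduce pointbased criteria for prox-regularity, for plain variational convexity, and for tilt stability with a prescribed modulus. The proof is a mountain pass argument for Pasch--Hausdorff envelopes.\\[1ex]
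{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31}

\section{Introduction}

{\em Variational convexity} was introduced by Rockafellar \cite{varconv} for functions whose subgradients near a reference pair $(\ox,\ov)$ are those of a convex function. Its version with an arbitrary real level $s$, given in \cite{varprox}, places on a single scale the {\em prox-regularity} of \cite{proxreg} ($s<0$), plain variational convexity ($s=0$), and the strong property ($s>0$) that underlies {\em tilt stability} \cite{tilt}. Dual criteria in terms of coderivatives were found by Khanh, Mordukhovich, and Phat \cite{kmp}. Gfrerer \cite{gfrerer} freed them from subdifferential continuity and added criteria in terms of subspace containing derivatives.

A {\em primal-dual} approach uses the {\em quadratic bundles} of \cite{roc,gtdquad,roc24}. They collect the limits of second-order subderivatives taken only at those pairs where the subderivative is a generalized quadratic form. The main theorem of Khanh, Mordukhovich, Phat, and Viet \cite[Theorem~4.4]{source} concerns a prox-regular function $f$. It says that variational $s$-convexity forces $q\ge\frac s2\|\cdot\|^2$ for all $q$ in the bundle, and that the bound $q\ge\mu\|\cdot\|^2$ with $\mu>s/2$ is sufficient. Rockafellar \cite{roc24} obtained the corresponding formula for the modulus of convexity, and Phat and Rockafellar \cite{pr} have recently used this modulus, as well as quadratic bundles, to characterize ordinary convexity.

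These bundle tests for variational convexity start from prox-regularity. They therefore improve a level of variational convexity that is already known to exist. The tests for prox-regularity itself in \cite{roc24} use {\em strict} second-order derivatives, in which the base point and the step of a difference quotient vary together, and so they ask for second-order information that is uniform in the base point. Characterizing plain variational convexity by generalized bundles for functions that may fail to be prox-regular is posed as a problem in \cite[Section~6]{source}.

The goal of this paper is to solve this problem, for all levels $s$ at once. We replace the quadratic error in the definition of prox-regularity by a {\em linear} one:
$$
f(x')\ge f(x)+\la v,x'-x\ra-\eta\|x'-x\|\quad\mbox{for }\;v\in\partial f(x),\ \|v-\ov\|\le R,\quad\mbox{where }\;\eta<R.
$$
This first-order property, imposed locally and called {\em coarse regularity} below, is shared by all prox-regular, all locally Lipschitz, and all amenable functions. Theorem~\ref{main} shows that an arbitrary lower semicontinuous function is variationally $s$-convex if and only if it is coarsely regular, almost all of its convexified subgradients near $(\ox,\ov)$ are proximal, and a rescaled quadratic bundle is nonnegative. Prox-regularity becomes part of the conclusion, and nothing is lost in the modulus. For several classes of functions that need not be prox-regular, the bundle condition alone is necessary and sufficient. Examples show that the theorem fails for $\eta=R$ and that the other requirements cannot be omitted.

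The proof in \cite{source} rests on the $\mathcal C^{1,1}$ smoothness of Moreau envelopes, which is unavailable here. We show instead that a failure of variational convexity creates a {\em mountain pass} for a generic smooth perturbation of the {\em Pasch--Hausdorff envelope}. Several ideas are borrowed. The description of a mountain pass by components of sublevel sets comes from Hofer \cite{hofer} and Pucci and Serrin \cite{ps}, and Lipschitz functions were treated by Chang \cite{chang}. The pass is kept near $\ox$ by Struwe's monotonicity trick \cite{struwe}. Critical points of generic tilts were used to study Hessians by \v Sver\'ak \cite{sverak}, and the one-dimensional ancestors of our result are the monotonicity theorems with exceptional sets in \cite{saks}. The main new step is Lemma~\ref{lem:pass}, which shows that for $\eta<R$ a pass of the envelope is detected by the truncated subdifferential of $f$ at the same point.

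Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:bundles} treats generalized twice differentiability and bundles for general lower semicontinuous functions, and Section~\ref{sec:coarse} introduces the substitutes for prox-regularity. The main theorem, its consequences, and the examples are in Section~\ref{sec:main}. Section~\ref{sec:tilt} is about tilt stability, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries from Variational Analysis}\label{sec:prel}

Our terminology follows \cite{rw}. Open and closed Euclidean balls are denoted by $B(x,r)$ and $\B(x,r)$, and $\delta_C$ is the indicator function of $C$. A property holds for {\em almost all} pairs in a subset of $\R^n\times\R^n$ if the pairs violating it form a set of zero $n$-dimensional Hausdorff measure $\mathcal H^n$.

Throughout, $f\colon\R^n\to\oR:=\R\cup\{\infty\}$ is proper and lower semicontinuous (l.s.c.). At $x\in\dom f$, a vector $v$ is a {\em regular subgradient}, $v\in\widehat\partial f(x)$, if $f(x')\ge f(x)+\la v,x'-x\ra+o(\|x'-x\|)$. It is a {\em proximal subgradient}, $v\in\partial_pf(x)$, if for some $s\in\R$ we have
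\begin{equation}\label{growth}
f(x')\ge f(x)+\la v,x'-x\ra+\frac s2\|x'-x\|^2
\end{equation}
for all $x'$ near $x$. We say that $(x_k,v_k)\to(x,v)$ {\em attentively} if also $f(x_k)\to f(x)$. The graph of the {\em limiting subdifferential} $\partial f$ consists of the attentive limits of pairs in $\gph\widehat\partial f$, or equivalently of pairs in $\gph\partial_pf$ \cite[Corollary~8.47]{rw}. The sets $\partial f(x)$ are closed. Given a reference pair $(\ox,\ov)\in\gph\partial f$ and $\ve>0$, put
$$
U_\ve:=\big\{x\in B(\ox,\ve)\;\big|\;f(x)<f(\ox)+\ve\big\},\qquad W_\ve:=U_\ve\times B(\ov,\ve).
$$

\begin{Definition}
Let $s\in\R$. The function $f$ is {\em variationally $s$-convex} at $\ox$ for $\ov\in\partial f(\ox)$ if there are convex neighborhoods $U$ of $\ox$ and $V$ of $\ov$, a number $\ve>0$, and an l.s.c.\ function $\widehat f$ with $\widehat f-\frac s2\|\cdot\|^2$ convex and $\widehat f\le f$ on $U$ such that
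$$
(U\times V)\cap\gph\partial\widehat f=\big\{(x,v)\in(U\times V)\cap\gph\partial f\;\big|\;f(x)<f(\ox)+\ve\big\}
$$
and $\widehat f(x)=f(x)$ for all pairs $(x,v)$ in this set.
\end{Definition}

We work only with the following description from \cite[Theorem~1]{varprox}; see also \cite[Theorem~2.7]{gfrerer}.

\begin{Proposition}\label{prop:growth}
The function $f$ is variationally $s$-convex at $\ox$ for $\ov\in\partial f(\ox)$ if and only if there is $\ve>0$ such that \eqref{growth} holds for all $(x,v)\in W_\ve\cap\gph\partial f$ and all $x'\in B(\ox,\ve)$.
\end{Proposition}

{\em Prox-regularity} at $\ox$ for $\ov$ means that this property holds for some $s\in\R$.

Functions $\phi_k$ {\em epi-converge} to $\phi$ if, for each $w$, we have $\liminf\phi_k(w_k)\ge\phi(w)$ along every sequence $w_k\to w$ and $\phi_k(w_k)\to\phi(w)$ along some such sequence. For $x\in\dom f$ and any $v\in\R^n$, the {\em second-order subderivative} is
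$$
d^2f(x|v)(w):=\liminf_{t\downarrow0,\;w'\to w}\Delta^2_tf(x|v)(w'),\qquad
\Delta^2_tf(x|v)(w):=\frac{f(x+tw)-f(x)-t\la v,w\ra}{t^2/2}.
$$
The next fact follows from this definition and the compactness of the unit sphere; it is recorded in \cite[Section~2]{source}.

\begin{Proposition}\label{prop:d2}
If \eqref{growth} holds for all $x'$ near $x$, then $d^2f(x|v)\ge s\|\cdot\|^2$. Conversely, if $d^2f(x|v)\ge s'\|\cdot\|^2$ with $s'>s$, then \eqref{growth} holds for all $x'$ near $x$.
\end{Proposition}

\section{Generalized Twice Differentiability and Rescaled Bundles}\label{sec:bundles}

A {\em generalized quadratic form} is a function $w\mapsto\la w,Aw\ra+\delta_L(w)$ with $A$ symmetric and $L$ a linear subspace. As in \cite{roc}, $f$ is {\em generalized twice differentiable} at $x$ for $v\in\partial f(x)$ if $\Delta^2_tf(x|v)$ epi-converges to such a form as $t\downarrow0$. Let $\Omega_f$ be the set of these pairs $(x,v)$. Proposition~\ref{prop:d2} gives $\Omega_f\subset\gph\partial_pf$. The reverse inclusion holds up to a null set. This is the functional counterpart of the almost everywhere existence of principal curvatures on the normal bundle of a closed set \cite{hlw}. We include a proof, which uses conjugacy as in \cite{roc24}.

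\begin{Proposition}\label{prop:ae}
The set $\gph\partial_pf$ is a countable union of Lipschitz images of subsets of $\R^n$, and almost all of its pairs belong to $\Omega_f$.
\end{Proposition}
\begin{proof}
Take a closed ball $Q$ with rational center and radius that meets $\dom f$, take a positive integer $j$, and put $F:=f+\frac j2\|\cdot\|^2+\delta_Q$. Let $\Gamma$ consist of the pairs $(x,v)$ with $x\in\dom f\cap\operatorname{int}Q$ for which $y:=v+jx$ satisfies
\begin{equation}\label{Gamma}
F(x')\ge F(x)+\la y,x'-x\ra+\tfrac12\|x'-x\|^2\quad\mbox{for all }\;x'\in\R^n.
\end{equation}
The union of these countably many sets $\Gamma$ is $\gph\partial_pf$. Adding \eqref{Gamma} for two pairs gives $\|x_1-x_2\|\le\|y_1-y_2\|$, so $(x,v)\in\Gamma$ is a Lipschitz function of $y$.

The conjugate $F^*$ is finite and convex. By Alexandrov's theorem, it has a second-order Taylor expansion at Lebesgue almost every point. It thus suffices to show that $(x,v)\in\Gamma$ lies in $\Omega_f$ when such an expansion exists at $y$, with a positive-semidefinite matrix $H$. Put $\phi_t:=\frac12\Delta_t^2F(x|y)$. By \eqref{Gamma} we have $\phi_t\ge\frac12\|\cdot\|^2$, $F^*(y)=\la y,x\ra-F(x)$, and $\nabla F^*(y)=x$. Hence
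$$
\phi_t^*(z)=\frac{F^*(y+tz)-F^*(y)-t\la x,z\ra}{t^2}\to\pi(z):=\tfrac12\la z,Hz\ra\quad\mbox{as }\;t\downarrow0.
$$
The Fenchel inequality yields $\liminf\phi_t(w_t)\ge\pi^*(w)$ whenever $w_t\to w$. Here $\pi^*$ is a generalized quadratic form whose domain is the range of $H$.

Given $w=Hz$, let $w_t$ maximize $\la z,\cdot\ra-\phi_t$. Then $\|w_t\|\le2\|z\|$ and $w_t\in\partial\phi_t^*(z)$. Every cluster point of $w_t$ is therefore a subgradient of $\pi$ at $z$, so $w_t\to w$. Moreover,
$$
\phi_t(w_t)=\la z,w_t\ra-\phi_t^*(z)\to\la z,w\ra-\pi(z)=\pi^*(w).
$$
Thus $\phi_t$ epi-converges to $\pi^*$. Since $x\in\operatorname{int}Q$, the quotients $\Delta^2_tf(x|v)$ epi-converge to $2\pi^*-j\|\cdot\|^2$.
\end{proof}

The first bundle below is the one used in \cite{source,gtdquad,roc24}. The other two allow the forms to be rescaled before the limit is taken.

\begin{Definition}
Consider all sequences $(x_k,v_k)\in\Omega_f$ converging attentively to $(\ox,\ov)\in\gph\partial f$. A generalized quadratic form $q$ belongs to
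\begin{itemize}
\item[\as{i}] the {\em quadratic bundle} $\qua f(\ox|\ov)$ if it is an epi-limit of $\frac12d^2f(x_k|v_k)$;
\item[\as{ii}] the {\em horizon bundle} $\qua^\infty f(\ox|\ov)$ if it is an epi-limit of $t_kd^2f(x_k|v_k)$ with $t_k\downarrow0$;
\item[\as{iii}] the {\em rescaled bundle} $\qua_sf(\ox|\ov)$ of level $s\in\R$ if it is an epi-limit of $t_k\big[d^2f(x_k|v_k)-s\|\cdot\|^2\big]$ with arbitrary $t_k>0$.
\end{itemize}
A bundle is {\em nonnegative} if all its elements are nonnegative functions.
\end{Definition}

\begin{Proposition}\label{prop:bundles}
For $(x,v)\in\Omega_f$, put $\ell(x,v):=\min_{\|w\|=1}d^2f(x|v)(w)\in\oR$. Then the following hold:
\begin{itemize}
\item[\as{i}] $\qua_sf(\ox|\ov)$ is nonnegative if and only if $\ell\ge s$ on $\Omega_f\cap W_\ve$ for some $\ve>0$.
\item[\as{ii}] $\qua^\infty f(\ox|\ov)$ is nonnegative if and only if $\ell$ is bounded below on $\Omega_f\cap W_\ve$ for some $\ve>0$.
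\item[\as{iii}] If $\qua^\infty f(\ox|\ov)$ is nonnegative and $q\ge\mu\|\cdot\|^2$ for all $q\in\qua f(\ox|\ov)$, then $\qua_sf(\ox|\ov)$ is nonnegative for every $s<2\mu$.
\end{itemize}
\end{Proposition}
\begin{proof}
We begin with a compactness observation. Write generalized quadratic forms as $q_k(w)=\sum_i\lambda_i^k\la e_i^k,w\ra^2$ with orthonormal bases $(e_i^k)_i$, eigenvalues $\lambda_1^k\le\dots\le\lambda_n^k\le\infty$, and the convention $\infty\cdot0=0$. If $\lambda_1^k$ is bounded below, then along a subsequence $e_i^k\to e_i$ and $\lambda_i^k\to\lambda_i\in\oR$. This subsequence epi-converges to $\sum_i\lambda_i\la e_i,\cdot\ra^2$. Indeed, the lower estimate holds term by term, and the limit is attained along $w_k:=\sum_i\la e_i,w\ra e_i^k$.

The ``if'' parts of \as{i} and \as{ii} follow by passing to epi-limits. If the bound in \as{i} fails for every $\ve$, choose $(x_k,v_k)\in\Omega_f\cap W_{1/k}$ with $\ell_k:=\ell(x_k,v_k)<s$. These pairs converge attentively because $f$ is l.s.c. With $t_k:=1/(s-\ell_k)$, the observation gives an element of $\qua_sf(\ox|\ov)$ with least eigenvalue $-1$. For \as{ii}, choose the pairs with $\ell_k\downarrow-\infty$ and take $t_k:=1/|\ell_k|$. In the setting of \as{iii}, a sequence with $\ell_k<s$ has $\ell_k$ bounded below by \as{ii}. It would therefore produce an element of $\qua f(\ox|\ov)$ with least eigenvalue at most $s/2<\mu$.
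\end{proof}

\section{Coarse Regularity and Almost Prox-Regularity}\label{sec:coarse}

Fix $(\ox,\ov)\in\gph\partial f$. For $R>0$, define the {\em convexified truncation} of the subdifferential by
$$
\partial^Rf(x):=\co\big[\partial f(x)\cap\B(\ov,R)\big].
$$

\begin{Definition}
The function $f$ is {\em coarsely regular} at $\ox$ for $\ov$ with {\em radius} $R>0$ if there are $\eta\in[0,R)$ and $\rho>0$ such that
\begin{equation}\label{coarse}
f(x')\ge f(x)+\la v,x'-x\ra-\eta\|x'-x\|
\end{equation}
for all $x'\in\B(\ox,\rho)$, $x\in U_\rho$, and $v\in\partial f(x)\cap\B(\ov,R)$. It is {\em almost prox-regular} at $\ox$ for $\ov$ if, for some such $R$ and some $\ve>0$, we have $v\in\partial_pf(x)$ for almost all $(x,v)\in W_\ve\cap\gph\partial^Rf$.
\end{Definition}

In almost prox-regularity, the constant and the neighborhood in the proximal subgradient inequality may depend on $(x,v)$ in any way. Estimates like \eqref{coarse} with arbitrarily small $\eta$ are familiar from approximate convexity \cite{nlt}. For $f=\delta_C$ and $\ov=0$, coarse regularity says that $\la v,x'-x\ra\le\theta\|v\|\,\|x'-x\|$ for nearby $x,x'\in C$ and normals $v$ at $x$, with some $\theta<1$. This is the $(\theta,\rho)$-regularity of sets from \cite{blpw}.

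Recall that $f$ is {\em amenable} at $\ox$ if locally $f=\varphi\circ F$, where $\varphi$ is proper, l.s.c., and convex, $F$ is of class $\mathcal C^1$, and no nonzero normal $y$ to $\dom\varphi$ at $F(\ox)$ satisfies $\nabla F(\ox)^Ty=0$. Since $F$ is only $\mathcal C^1$, such functions need not be prox-regular.

\begin{Proposition}\label{prop:classes}
The following hold at $\ox$ for $\ov\in\partial f(\ox)$:
\begin{itemize}
\item[\as{i}] A prox-regular function is coarsely regular with every small radius and is almost prox-regular.
\item[\as{ii}] A function that is Lipschitz around $\ox$ with constant $L$ is coarsely regular with every radius $R>2L$. For such $R$, the set $\partial^Rf(x)$ is the Clarke subdifferential $\co\partial f(x)$ for all $x$ near $\ox$.
\item[\as{iii}] An amenable function is coarsely regular with every radius, and $\partial f(x)$ is convex for $x$ near $\ox$. If moreover $F$ is twice differentiable at each point near $\ox$, then $f$ is almost prox-regular.
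\end{itemize}
\end{Proposition}
\begin{proof}
For \as{i}, take $s$ and $\ve$ from Proposition~\ref{prop:growth} and let $R<\ve$. Then \eqref{coarse} holds with $\eta=|s|\rho<R$ for small $\rho$. Since \eqref{growth} is affine in $v$, it extends to all $v\in\partial^Rf(x)$ with $x\in U_\ve$, and so these vectors are proximal subgradients. For \as{ii}, all nearby subgradients have norm at most $L$, and \eqref{coarse} holds with $\eta=2L$.

In \as{iii} we have $\partial f(x)=\nabla F(x)^T\partial\varphi(F(x))$ for $x\in\dom f$ near $\ox$ by \cite[Exercise~10.25]{rw}. For such $x$, the vectors $y\in\partial\varphi(F(x))$ with $v=\nabla F(x)^Ty\in\B(\ov,R)$ are bounded by some constant $N$. Otherwise, normalizing an unbounded sequence of them with $x\to\ox$ would give a unit normal to $\dom\varphi$ at $F(\ox)$ annihilated by $\nabla F(\ox)^T$. The convexity of $\varphi$ now gives
$$
f(x')\ge f(x)+\la v,x'-x\ra-N\|F(x')-F(x)-\nabla F(x)(x'-x)\|.
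$$
This yields \eqref{coarse} with $\eta$ as small as desired. It also shows that $v\in\partial_pf(x)$ when $F$ is twice differentiable at $x$.
\end{proof}

Below, {\em definable} refers to an o-minimal expansion of the real field \cite{vdd}; semialgebraic functions are the basic example. For such functions the measure condition reduces to a first-order one. Related generic properties of semialgebraic functions are established in \cite{dil}.

\begin{Proposition}\label{prop:def}
If $f$ is definable, then almost all pairs in $\gph\partial f$ belong to $\gph\partial_pf$. Hence such a function is almost prox-regular at $\ox$ for $\ov$ provided that it is coarsely regular there with a radius $R$ for which $\partial f(x)\cap\B(\ov,R)$ is convex for all $x\in U_\ve$ and some $\ve>0$.
\end{Proposition}
\begin{proof}
The definable set $J:=\{(x,v,f(x))\mid v\in\partial_pf(x)\}$ is in definable bijection with $\gph\partial_pf$, so $\dim J\le n$ by Proposition~\ref{prop:ae}. The frontier of a nonempty definable set has smaller dimension than the set \cite[Chapter~4]{vdd}, whence $\dim(\cl J\setminus J)<n$. The set $\gph\partial f\setminus\gph\partial_pf$ lies in a projection of $\cl J\setminus J$ and is therefore $\mathcal H^n$-null. Under the convexity assumption we have $\partial^Rf\subset\partial f$ on $U_\ve$, which gives the second claim.
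\end{proof}

\section{Variational $s$-Convexity without Prox-Regularity}\label{sec:main}

The main theorem is preceded by three lemmas. A translation and the subtraction of an affine function preserve all the notions above, after the radii $\ve$ and $\rho$ are decreased if necessary. In the first two lemmas we therefore assume that
\begin{equation}\label{normal}
\ox=0,\quad\ov=0\in\partial f(0),\quad f(0)=0,\quad\mbox{and \eqref{coarse} holds with }\;R>\eta\ge0,\ \rho>0.
\end{equation}
Define the localized {\em Pasch--Hausdorff envelope} (cf.\ \cite[Example~9.11]{rw}) and its solution mapping by
$$
g(z):=\min_{\|y\|\le\rho}\big\{f(y)+R\|y-z\|\big\},\qquad P(z):=\argmin_{\|y\|\le\rho}\big\{f(y)+R\|y-z\|\big\}.
$$
The function $g$ is $R$-Lipschitz on $\R^n$, and $g\le f$ on $\B(0,\rho)$. The mapping $P$ has nonempty values and a closed graph. Put $r_0:=\min\{\rho(R-\eta)/(2R),\,\rho/R\}$.

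\begin{Lemma}\label{lem:env}
Under \eqref{normal}, the following hold:
\begin{itemize}
\item[\as{i}] If $\|z\|<r_0$ and $y\in P(z)$, then $y\in U_\rho$, $f(y)\le R\|z\|$, and $\widehat\partial g(z)\subset\widehat\partial f(y)\cap\B(0,R)$. If also $y\ne z$, then $R(z-y)/\|z-y\|\in\widehat\partial f(y)$.
\item[\as{ii}] If $x\in U_\rho$, $v\in\widehat\partial f(x)$, and $\|v\|<R-\eta$, then $g(x)=f(x)$ and $v\in\widehat\partial g(x)$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $x\in U_\rho$, $v\in\partial f(x)$, $\|v\|<R-\eta$, and $y\in P(z)$. By \eqref{coarse},
$$
f(x)+R\|z-x\|\ge f(y)+R\|y-z\|\ge f(x)+(R-\eta-\|v\|)\|y-x\|-R\|z-x\|,
$$
and so
\begin{equation}\label{calm}
(R-\eta-\|v\|)\|y-x\|\le2R\|z-x\|.
\end{equation}
With $(x,v)=(0,0)$, these estimates give $f(y)\le R\|z\|$ and $y\in U_\rho$ in \as{i}. For small $w$ we then have $g(z+w)\le f(y+w)+R\|y-z\|$, with equality at $w=0$. This proves the inclusion in \as{i}. The last claim in \as{i} is Fermat's rule for the minimization defining $g(z)$.

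In \as{ii}, estimate \eqref{calm} gives $P(x)=\{x\}$, hence $g(x)=f(x)$. For $z\to x$ and $y\in P(z)$ it gives $\|y-x\|=O(\|z-x\|)$, and therefore
$$
g(z)\ge f(y)+\la v,z-y\ra\ge f(x)+\la v,z-x\ra+o(\|z-x\|).
$$
Thus $v\in\widehat\partial g(x)$.
\end{proof}

For a general l.s.c.\ function, two parts of a sublevel set of $g$ can touch at a point where $g<f$, and the subgradients of $f$ at that point say nothing about the contact. The next lemma shows that coarse regularity prevents this.

\begin{Lemma}\label{lem:pass}
Assume \eqref{normal}. Let $h\colon\R^n\to\R$ be of class $\mathcal C^1$ with $\sup\|\nabla h\|<R-\eta$, put $G:=g+h$, and let $\|z\|<r_0$. Suppose that one of the following holds:
\begin{itemize}
\item[\as{a}] $z$ is a local minimizer of $G$.
\item[\as{b}] For some $c\in\R$, the set $\{G<c\}$ is the union of disjoint open sets $A$ and $A'$ with $z\in\cl A\cap\cl A'$.
\end{itemize}
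Then $P(z)=\{z\}$ and $-\nabla h(z)\in\partial^Rf(z)$.
\end{Lemma}
\begin{proof}
For $y\in\B(0,\rho)\cap\dom f$, put $G_y(\zeta):=f(y)+R\|\zeta-y\|+h(\zeta)$. Then $G\le G_y$, with equality at $\zeta$ if $y\in P(\zeta)$. Moreover, $G_y$ decreases strictly along every segment directed to $y$. In case \as{a} this forces $P(z)=\{z\}$, and Lemma~\ref{lem:env}\as{i} gives $-\nabla h(z)\in\widehat\partial g(z)\subset\partial^Rf(z)$.

Consider case \as{b}. The point $z$ lies in neither $A$ nor $A'$, so $G(z)=c$.

{\em Step~1: Let $D\in\{A,A'\}$, let $e$ be a unit vector, and let $\gamma,r>0$. If $\la\nabla G(\zeta),e\ra\le-\gamma$ at all points $\zeta\in D\cap B(z,r)$ where $G$ is differentiable, then $z+te\in D$ for all $t\in(0,r)$.}

Since $G$ is Lipschitz, Rademacher's theorem and mollification show that $G$ decreases with rate at least $\gamma$ along every segment of direction $e$ in the open set $D\cap B(z,r)$. Note also that $\cl D\cap\{G<c\}=D$. Take $\zeta\in D$ with $\|\zeta-z\|<r-t$. The segment $[\zeta,\zeta+te]$ cannot leave $D$, since its first exit point would lie in $\cl D\cap\{G<c\}$. Hence $\zeta+te\in D$ and $G(\zeta+te)<c-\gamma t$. Letting $\zeta\to z$ gives $z+te\in\cl D\cap\{G<c\}=D$.

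{\em Step~2: All the segments $(z,y]$ with $y\in P(z)\setminus\{z\}$ lie in the same one of the sets $A$, $A'$.}

Each nonempty set $E_y:=\{G_y<c\}$ is star-shaped about $y$ and contained in $\{G<c\}$, so it lies in $A$ or in $A'$. If $y\in P(z)\setminus\{z\}$, then $(z,y]\subset E_y$. It thus suffices to prove that $E_{y_1}\cap E_{y_2}\ne\emptyset$ for any two points $y_i=z+t_ie_i\in P(z)$ with $\|e_i\|=1$ and $t_1\ge t_2>0$.

We have $f(y_1)-f(y_2)=R(t_2-t_1)$, and $-Re_2\in\partial f(y_2)$ by Lemma~\ref{lem:env}\as{i}. As $\|y_1-y_2\|\le2t_1$, inequality \eqref{coarse} gives
$$
R(t_2-t_1)\ge-R\la e_2,t_1e_1-t_2e_2\ra-2\eta t_1,\quad\mbox{that is,}\quad R\big(1+\la e_1,e_2\ra\big)\ge2(R-\eta).
$$
Consequently, for $i=1,2$,
$$
\la\nabla G_{y_i}(z),e_1+e_2\ra\le-R\big(1+\la e_1,e_2\ra\big)+2\|\nabla h(z)\|<0.
$$
Since $G_{y_i}(z)=c$, the point $z+t(e_1+e_2)$ belongs to both sets for small $t>0$.

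{\em Step~3: $P(z)=\{z\}$.}

Suppose that $x=z+t_0e\in P(z)$ with $t_0>0$ and $\|e\|=1$. By symmetry, assume that the segments of Step~2 lie in $A$. Let $\zeta_k\to z$ be any sequence of points of $A'$ at which $g$ is differentiable, and let $y_k\in P(\zeta_k)$. Then $\zeta_k\in E_{y_k}$, so $y_k\in A'$. Every cluster point of $y_k$ lies in $P(z)\cap\cl A'$ and hence equals $z$ by Step~2. Thus $y_k\to z$ and
$$
f(y_k)=g(\zeta_k)-R\|y_k-\zeta_k\|\to g(z)=f(x)+Rt_0.
$$
For large $k$, Lemma~\ref{lem:env}\as{i} and \eqref{coarse} give
$$
f(x)\ge f(y_k)+\la\nabla g(\zeta_k),x-y_k\ra-\eta\|x-y_k\|.
$$
It follows that $\limsup\la\nabla g(\zeta_k),e\ra\le-(R-\eta)$. The sequence was arbitrary and $\sup\|\nabla h\|<R-\eta$, so Step~1 applies to $D=A'$. It gives $z+te\in A'$ for small $t>0$, which contradicts $(z,x]\subset A$.

{\em Step~4: $-\nabla h(z)\in\partial^Rf(z)$.}

Let $\zeta_k\to z$ be any points of differentiability of $g$, and let $y_k\in P(\zeta_k)$. By Step~3, $y_k\to z$ and $f(y_k)\to g(z)=f(z)$. Lemma~\ref{lem:env}\as{i} shows that all cluster points of $\nabla g(\zeta_k)$ lie in $\partial f(z)\cap\B(0,R)$. If $-\nabla h(z)$ were outside the compact convex set $\partial^Rf(z)$, strict separation would provide a direction $e$ for which Step~1 applies to both $A$ and $A'$. Then $z+te\in A\cap A'$ for small $t>0$, which is impossible.
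\end{proof}

The third lemma is topological. It is a localized form of the alternative in \cite{hofer,ps}.

\begin{Lemma}\label{lem:top}
Let $G\colon\R^n\to\R$ be continuous, let $K\subset\R^n$ be compact, and let $a,b$ lie in different components of $\{G<c\}$. Denote by $A$ the component of $a$, and put $A':=\{G<c\}\setminus A$. Suppose that for every $\alpha>0$ some path joins $a$ to $b$ within
$$
\{G<c\}\cup\big(K\cap\{G\le c+\alpha\}\big).
$$
Then there is $z\in K$ that either belongs to $\cl A\cap\cl A'$ or is a nonstrict local minimizer of $G$. In both cases, $z$ is not a strict local minimizer of $G$.
\end{Lemma}
\begin{proof}
Both $A$ and $A'$ are open. At a point of $\cl A\cap\cl A'$ the value of $G$ is $c$, so such a point is not a local minimizer. This gives the last claim.

Suppose that no such $z$ exists, and put $D:=K\cap\{G\le c\}$. A point of $D$ outside $\cl A\cup\cl A'$ is a local minimizer with value $c$. It is then strict, and hence isolated in $D$. Define
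$$
D_1:=\big\{z\in D\;\big|\;\dist(z,A)\le\dist(z,A')\big\},\qquad D_2:=D\setminus D_1.
$$
The set $D_1$ is compact, and so is $D_2$. Indeed, at a point of $\cl D_2\setminus D_2$ the two distances would agree. That point would not be isolated in $D$, so both distances would vanish, which has been excluded. We also have $D_1\cap\cl A'=\emptyset$ and $D_2\cap\cl A=\emptyset$. Thus, for small $\sigma>0$, the open sets
$$
A\cup\big(D_1+B(0,\sigma)\big)\quad\mbox{and}\quad A'\cup\big(D_2+B(0,\sigma)\big)
$$
are disjoint. By compactness, they cover $K\cap\{G\le c+\alpha\}$ for small $\alpha$. They then disconnect a path from $a$ to $b$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $f\colon\R^n\to\oR$ be any proper l.s.c.\ function, let $\ov\in\partial f(\ox)$, and let $s\in\R$. The following assertions are equivalent:
\begin{itemize}
\item[\as{i}] $f$ is variationally $s$-convex at $\ox$ for $\ov$.
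\item[\as{ii}] $f$ is almost prox-regular at $\ox$ for $\ov$, and the bundle $\qua_sf(\ox|\ov)$ is nonnegative.
\item[\as{iii}] There are $R,\ve>0$ such that $f$ is coarsely regular at $\ox$ for $\ov$ with radius $R$ and
\begin{equation}\label{ae}
d^2f(x|v)\ge s\|\cdot\|^2\quad\mbox{for almost all }\;(x,v)\in W_\ve\cap\gph\partial^Rf.
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
If \as{i} holds, then $f$ is almost prox-regular by Proposition~\ref{prop:classes}\as{i}, and the bundle is nonnegative by Propositions~\ref{prop:growth}, \ref{prop:d2}, and \ref{prop:bundles}\as{i}. If \as{ii} holds, then Proposition~\ref{prop:ae} shows that almost all pairs in $W_\ve\cap\gph\partial^Rf$ belong to $\Omega_f$. Proposition~\ref{prop:bundles}\as{i} then gives \eqref{ae} for small $\ve$.

It remains to prove \as{iii}$\Longrightarrow$\as{i}. We may assume \eqref{normal}. Let $Z$ be the $\mathcal H^n$-null set of pairs excepted in \eqref{ae}.

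{\em Step~1: Choice of constants.} Fix $\omega,r>0$ with
$$
4\omega<\min\{R-\eta,\ve\},\qquad r<\min\{r_0,\ve,\ve/R\},\qquad3(1+|s|)r\le\omega,
$$
and put
$$
K:=\B(0,r),\qquad m:=\frac{\omega r}4,\qquad\delta:=\frac{\omega r}{20R}.
$$
Then $\delta<r/2$ and $4R\delta<m$. Choose $\mathcal C^\infty$ functions $\beta,\chi$ on $\R^n$, with gradients of norm at most $\omega$, such that
\begin{itemize}
\item $\beta=-\frac s2\|\cdot\|^2$ on $B(0,2r)$;
\item $\chi$ is convex and nonnegative, $\chi=0$ on $B(0,r/2)$, and $\chi\ge m$ outside $K$.
\end{itemize}
To get $\beta$, cut off the radial field $-sx$ between the radii $2r$ and $3r$ and integrate. To get $\chi$, mollify $\omega\max\{\|x\|-3r/4,0\}$ with a radial kernel supported in $B(0,r/4)$.

We claim that
\begin{equation}\label{claim}
f(b)\ge f(a)+\la v,b-a\ra+\frac s2\|b-a\|^2\quad\mbox{for all }\;(a,v)\in W_\delta\cap\gph\widehat\partial f,\ \ b\in B(0,\delta).
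\end{equation}
Attentive limits extend \eqref{claim} to $W_\delta\cap\gph\partial f$, so it implies \as{i} by Proposition~\ref{prop:growth}. Suppose that \eqref{claim} fails for some $a,v,b$.

{\em Step~2: Mountain pass geometry.} Put $h_*(x):=\beta(x)+\la sa-v,x\ra$ and $G_*:=g+h_*$. Then
$$
\|\nabla h_*\|\le2\omega,\qquad\nabla h_*(a)=-v,\qquad h_*(b)-h_*(a)=-\la v,b-a\ra-\frac s2\|b-a\|^2.
$$
Lemma~\ref{lem:env}\as{ii} and the inequality $g(b)\le f(b)$ give $0\in\widehat\partial G_*(a)$ and $G_*(b)<G_*(a)$. Choose $\theta\in(0,\omega/2)$ with $G_*(b)+\theta\|b-a\|<G_*(a)$. Since $0\in\widehat\partial G_*(a)$, there is a sphere $S$ centered at $a$, of radius less than $\|b-a\|$, on which the minimum of $G_*+\theta\|\cdot-a\|$ exceeds $G_*(a)$.

These strict inequalities survive small perturbations. Hence we can fix $\sigma>0$ and $p_0\in(0,\omega/2)$ such that, with
$$
\psi(x):=\theta\sqrt{\sigma^2+\|x-a\|^2},\qquad h_{p,\tau}:=h_*+\psi+\la p,\cdot\ra+\tau\chi,\qquad G_{p,\tau}:=g+h_{p,\tau},
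$$
we have
\begin{equation}\label{geometry}
G_{p,\tau}(b)<G_{p,\tau}(a)<\min_SG_{p,\tau}\quad\mbox{for all }\;\|p\|<p_0,\ \tau\in[0,1].
\end{equation}
Here we used that $\chi\ge0$ and that $\chi$ vanishes on $[a,b]$. For these parameters, $\|\nabla h_{p,\tau}\|\le4\omega$ on $\R^n$. Since $\nabla^2\psi$ is positive-definite and $\chi$ is convex,
\begin{equation}\label{hess}
\nabla^2h_{p,\tau}(x)+sI\;\mbox{ is positive-definite for all }\;x\in K.
\end{equation}

{\em Step~3: Avoiding the null set.} Call $(p,\tau)$ {\em exceptional} if $(x,-\nabla h_{p,\tau}(x))\in Z$ for some $x$. The exceptional pairs lie in the image of $Z\times[0,1]$ under the smooth mapping
$$
(x,w,\tau)\mapsto\big(-w-\nabla h_{0,\tau}(x),\,\tau\big)\in\R^{n+1}.
$$
The equality $\mathcal H^n(Z)=0$ implies $\mathcal H^{n+1}(Z\times[0,1])=0$, so this image is Lebesgue null. By Fubini's theorem, fix $p$ with $\|p\|<p_0$ such that $(p,\tau)$ is nonexceptional for almost every $\tau\in[0,1]$. From now on we drop $p$ from the notation.

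{\em Step~4: Locating a pass in $K$.} Let $c(\tau)$ be the infimum, over all paths in $\R^n$ from $a$ to $b$, of the maximum of $G_\tau$ along the path. The function $c(\cdot)$ is nondecreasing. Every path meets $S$. Moreover, $\chi=0$ on the segment $[a,b]$, whose length is less than $2\delta$, and $G_0$ is $2R$-Lipschitz. Together with \eqref{geometry}, this gives
$$
G_0(a)<c(0)\le c(1)\le G_0(a)+4R\delta.
$$
Hence $\int_0^1c'(\tau)\,d\tau\le c(1)-c(0)<m$. There is thus a nonexceptional $\tau\in(0,1)$ at which $c'(\tau)$ exists and is less than $m$. Write $c:=c(\tau)$, $h:=h_\tau$, and $G:=G_\tau$.

The points $a,b$ belong to the open set $\{G<c\}$, and by the definition of $c$ they lie in different components of it. For all small $t>0$ we have $c(\tau+t)<c+mt$. So some path from $a$ to $b$ satisfies
$$
G=G_{\tau+t}-t\chi<c+t(m-\chi)
$$
at all its points. Along this path, $G<c$ outside $K$ and $G<c+mt$ inside $K$. Lemmas~\ref{lem:top} and \ref{lem:pass} now provide $z\in K$ such that
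\begin{equation}\label{found}
z\;\mbox{ is not a strict local minimizer of }\;G,\qquad P(z)=\{z\},\qquad w:=-\nabla h(z)\in\partial^Rf(z).
\end{equation}

{\em Step~5: The contradiction.} We have $\|z\|\le r<\ve$, $f(z)\le Rr<\ve$, and $\|w\|\le4\omega<\ve$, so $(z,w)\in W_\ve$. By the choice of $\tau$, this pair is not in $Z$. Thus $d^2f(z|w)\ge s\|\cdot\|^2$. By Proposition~\ref{prop:d2} and \eqref{hess}, $z$ is a strict local minimizer of $f+h$.

If $\zeta$ is close to $z$, then so is every $y\in P(\zeta)$, because $P(z)=\{z\}$ and $P$ has a closed graph and bounded range. Therefore
$$
G(\zeta)=f(y)+R\|\zeta-y\|+h(\zeta)\ge(f+h)(y)+(R-4\omega)\|\zeta-y\|\ge(f+h)(z)=G(z),
$$
and equality throughout forces $\zeta=y=z$. So $z$ is a strict local minimizer of $G$, contrary to \eqref{found}. This proves \eqref{claim} and the theorem.
\end{proof}

The case $s=0$ is the pointbased characterization of plain variational convexity asked for in \cite{source}. In terms of the original quadratic bundle, the theorem reads as follows.

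\begin{Corollary}\label{cor:bundle}
Let $f$ be almost prox-regular at $\ox$ for $\ov\in\partial f(\ox)$. Then $f$ is prox-regular there if and only if $\qua^\infty f(\ox|\ov)$ is nonnegative. Furthermore, consider the assertions:
\begin{itemize}
\item[\as{i}] $f$ is variationally $s$-convex at $\ox$ for $\ov$.
\item[\as{ii}] $\qua^\infty f(\ox|\ov)$ is nonnegative, and $q\ge\mu\|\cdot\|^2$ for all $q\in\qua f(\ox|\ov)$.
\end{itemize}
Then \as{i} implies \as{ii} with $\mu=s/2$, and \as{ii} implies \as{i} whenever $\mu>s/2$.
\end{Corollary}
\begin{proof}
By Proposition~\ref{prop:bundles}\as{i},\as{ii}, the horizon bundle is nonnegative exactly when $\qua_sf(\ox|\ov)$ is nonnegative for some $s$. Theorem~\ref{main} thus gives the first claim. Taking $t_k=1/2$ shows that $q-\frac s2\|\cdot\|^2\in\qua_sf(\ox|\ov)$ for each $q\in\qua f(\ox|\ov)$, which yields \as{i}$\Longrightarrow$\as{ii}. The converse follows from Proposition~\ref{prop:bundles}\as{iii} and Theorem~\ref{main}.
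\end{proof}

For prox-regular $f$, Corollary~\ref{cor:bundle} reduces to \cite[Theorem~4.4]{source}. In the following classes, no side condition has to be checked.

\begin{Corollary}\label{cor:classes}
Let $\ov\in\partial f(\ox)$, and suppose that $f$ is of one of the following types:
\begin{itemize}
\item[\as{a}] definable and amenable at $\ox$;
\item[\as{b}] amenable at $\ox$ with a twice differentiable inner mapping, whose second derivatives may be unbounded;
\item[\as{c}] definable, and Lipschitz continuous and Clarke regular around $\ox$;
\item[\as{d}] Lipschitz continuous around $\ox$ with $\partial f(x)=\partial_pf(x)$ for all $x$ near $\ox$.
\end{itemize}
Then, for every $s\in\R$, $f$ is variationally $s$-convex at $\ox$ for $\ov$ if and only if $\qua_sf(\ox|\ov)$ is nonnegative.
\end{Corollary}
\begin{proof}
In each case the sets $\partial f(x)$ are convex for $x$ near $\ox$, and $f$ is almost prox-regular by Propositions~\ref{prop:classes} and \ref{prop:def}. Apply Theorem~\ref{main}.
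\end{proof}

The next four examples show that the ingredients of Theorem~\ref{main} are needed. In all of them $\ox=0$ and $\ov=0$.

\begin{Example}[the threshold $\eta<R$ is sharp]
Let $f:=\delta_C$, where $C\subset\R^2$ is the union of the curves $x_2=\pm x_1^3$. Inequality \eqref{coarse} holds with $\eta=R$ for every $R$. At each $x\in C$, including the origin, $\partial f(x)$ is the line normal to the curves through $x$. Hence $\partial^Rf\subset\partial f=\partial_pf$. The curves have bounded curvature, so $d^2f(x|v)\ge-N\|v\|\,\|\cdot\|^2$ on $\gph\partial f$ for some constant $N$. For each $s<0$ and small $\ve$, condition \eqref{ae} therefore holds with no exceptional pairs.

However, $f$ is not prox-regular at $0$ for $0$. For fixed $\lambda>0$ and $t\downarrow0$, take $x=(t,-t^3)$, $x'=(t,t^3)$, and $v=\lambda(3t^2,1)\in\partial f(x)$. Then $\la v,x'-x\ra=2\lambda t^3$, while $\|x'-x\|^2=4t^6$.
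\end{Example}

\begin{Example}[the convex hull is needed]
Let $f(x):=\min\{x_1^2+2x_2^2,\,2x_1^2+x_2^2\}$. Its Lipschitz constant on $B(0,\rho)$ tends to zero with $\rho$, so it is coarsely regular with every radius. The part of $\gph\partial f$ over the lines $|x_1|=|x_2|$ is one-dimensional, and $d^2f\ge2\|\cdot\|^2$ on the rest of the graph. Thus \eqref{ae} holds with $s=2$ if $\partial^Rf$ is replaced by $\partial f$. At the nonzero points of these lines, $f$ has limiting subgradients but no regular ones. So $f$ is not prox-regular at $0$ for $0$.
\end{Example}

\begin{Example}[zero measure cannot be relaxed to finite measure]
Let $\vartheta$ be the Cantor function, extended by constants to $\R$. Put $\Phi(x):=\int_0^x\vartheta(t)^2dt$ and $f(x):=\frac12x^2-\Phi(x)$. Then $f$ is of class $\mathcal C^1$, hence coarsely regular with every radius. We have $f''=1$ off the Cantor set, and also $f''(0)=1$ because $\vartheta(t)^2=o(t)$.

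Let $x>0$ belong to the Cantor set. If $f'(x)$ were a proximal subgradient, the convexity of $\Phi$ would give $|\Phi'(y)-\Phi'(x)|=O(|y-x|)$. This is false, since $\Phi'$ increases by at least $\vartheta(x)2^{-k}$ on an interval of length $3^{-k}$ containing $x$. Thus $f$ is not prox-regular at $0$ for $0$. Nevertheless, $d^2f(x|v)(w)=w^2$ on all of $\Omega_f$, so $\qua_1f(0|0)=\{0\}$. The nonproximal pairs lie on the graph of $f'$ over $[0,1]$, which has finite $\mathcal H^1$ measure.
\end{Example}

\begin{Example}[rescaling is needed]
The function equal to $x^2$ for $x\ge0$ and to $-|x|^{3/2}$ for $x<0$ is semialgebraic and of class $\mathcal C^1$, and its quadratic bundle is $\{w\mapsto w^2\}$. It is not prox-regular at $0$ for $0$, and this is detected by the horizon element $-w^2$. The functions $x^4$ and $-x^4$ have the same quadratic and horizon bundles, but only the first is variationally convex at $0$ for $0$.
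\end{Example}

\begin{Remark}\mbox{}
\begin{itemize}
\item[\as{i}] The substance of Theorem~\ref{main} is the implication \as{iii}$\Longrightarrow$\as{i}. Rescaling only turns a neighborhood condition into a pointbased one. For functions already known to be prox-regular, neighborhood criteria with the exact level $s$ are due to Gfrerer \cite[Section~4]{gfrerer}.
\item[\as{ii}] Under the normalization \eqref{normal}, the radius $\delta$ in \eqref{claim} depends only on $R,\eta,\rho,\ve$, and $s$. The conclusion is therefore uniform over families of functions sharing these constants, in all dimensions.
\item[\as{iii}] For a locally Lipschitz function, Proposition~\ref{prop:classes}\as{ii} leaves a single sufficient condition: $d^2f\ge s\|\cdot\|^2$ almost everywhere on the graph of the Clarke subdifferential near $(\ox,\ov)\in\gph\partial f$. It is not even assumed that $\ov$ is a regular subgradient.
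\end{itemize}
\end{Remark}

\section{Tilt Stability without Prox-Regularity}\label{sec:tilt}

Following \cite{tilt}, a point $\ox\in\dom f$ is a {\em tilt-stable local minimizer} of $f$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping
$$
M(v):=\argmin_{\|x-\ox\|<\gamma}\big\{f(x)-\la v,x\ra\big\}
$$
is single-valued and $\kappa$-Lipschitz near $v=0$, with $M(0)=\ox$. For prox-regular functions, this property was identified with strong variational convexity in \cite[Section~5]{gfrerer}. It was described via quadratic bundles in \cite[Theorem~5.2]{source}, up to an arbitrarily small loss in the modulus. The next theorem replaces prox-regularity by a first-order assumption and has no such loss.

\begin{Theorem}\label{thm:tilt}
Let $f$ be coarsely regular at $\ox$ for $0\in\partial f(\ox)$ with arbitrarily small radii, and let $\kappa>0$. The following assertions are equivalent:
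\begin{itemize}
\item[\as{i}] $\ox$ is a tilt-stable local minimizer of $f$ with modulus $\kappa$.
\item[\as{ii}] $f$ is variationally $\kappa^{-1}$-convex at $\ox$ for $0$.
\item[\as{iii}] $f$ is almost prox-regular at $\ox$ for $0$, and $\qua_{1/\kappa}f(\ox|0)$ is nonnegative.
\end{itemize}
\end{Theorem}
\begin{proof}
Assertions \as{ii} and \as{iii} are equivalent by Theorem~\ref{main}. We may assume that $\ox=0$ and $f(0)=0$.

Suppose that \as{ii} holds, take $\ve$ from Proposition~\ref{prop:growth}, and let $\gamma<\ve$. Every minimizer $x$ of $f-\la v,\cdot\ra$ on $\B(0,\gamma)$ satisfies $\frac1{2\kappa}\|x\|^2\le f(x)\le\la v,x\ra$, so $\|x\|\le2\kappa\|v\|$. For small $v$, it is thus an interior point and $(x,v)\in W_\ve\cap\gph\partial f$. Adding \eqref{growth} for two such pairs gives $\|x_1-x_2\|\le\kappa\|v_1-v_2\|$, which proves \as{i}.

Now suppose that \as{i} holds. Choose $\alpha\in(0,\gamma/\kappa)$ such that $M$ is single-valued and $\kappa$-Lipschitz on $B(0,4\alpha)$. On this ball, $M$ is a continuous selection of subgradients of the convex function $u(y):=\sup_{\|x\|<\gamma}\{\la y,x\ra-f(x)\}$. Hence $\nabla u=M$ there. Given $\|y\|\le\alpha$ and $\|x'\|\le\kappa\alpha$, put $z:=(x'-M(y))/\kappa$, so that $\|z\|\le2\alpha$. The inequalities
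$$
f(x')\ge\la y+z,x'\ra-u(y+z),\qquad u(y+z)\le u(y)+\la M(y),z\ra+\frac\kappa2\|z\|^2
$$
combine to give
\begin{equation}\label{tiltgrowth}
f(x')\ge f(M(y))+\la y,x'-M(y)\ra+\frac1{2\kappa}\|x'-M(y)\|^2.
\end{equation}
By Proposition~\ref{prop:growth} and the continuity of $M$, it suffices to find $\delta>0$ such that $x=M(v)$ for all $(x,v)\in W_\delta\cap\gph\widehat\partial f$.

Take a radius $R\le\alpha$ of coarse regularity, with constants $\eta$ and $\rho$. Choose $\delta<\min\{\rho,\kappa\alpha,R-\eta\}$ with $4\kappa R\delta\le\rho^2$, and fix a pair $(x,v)$ as above. For $t\in(0,1]$, let $y_t$ minimize $u(y)-\la x,y\ra+\frac t2\|y-v\|^2$ over $\B(0,R)$, and put $x_t:=M(y_t)$. Then
\begin{equation}\label{kkt}
x-x_t=t(y_t-v)+\mu_ty_t,\qquad\mu_t\ge0,\qquad\mu_t=0\;\mbox{ if }\;\|y_t\|<R.
\end{equation}
Using \eqref{tiltgrowth} with $y=0$, the minimality of $x_t$, and \eqref{kkt}, we get
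$$
\frac1{2\kappa}\|x_t\|^2\le f(x_t)\le\la y_t,x_t\ra\le\la y_t,x+tv\ra\le2R\delta.
$$
Hence $\|x_t\|\le\rho$. The minimality of $x_t$ and \eqref{coarse} now yield
\begin{equation}\label{sandwich}
\la y_t-v,x-x_t\ra\le f(x)+\la v,x_t-x\ra-f(x_t)\le\eta\|x-x_t\|.
\end{equation}

Suppose that $\|y_t\|=R$. By \eqref{kkt}, $x-x_t$ is a positive multiple of $y_t-\xi v\ne0$, where $\xi:=t/(t+\mu_t)\in(0,1]$. Then
$$
\frac{\la y_t-v,x-x_t\ra}{\|x-x_t\|}\ge\|y_t-\xi v\|-(1-\xi)\|v\|\ge R-\|v\|>\eta,
$$
which contradicts \eqref{sandwich}. Thus $x-x_t=t(y_t-v)$, and so $x_t\to x$ as $t\downarrow0$. The left side of \eqref{sandwich} equals $\|y_t-v\|\,\|x-x_t\|$. The middle term is at most $o(\|x-x_t\|)$, because $v\in\widehat\partial f(x)$. Since $y_t=v$ whenever $x_t=x$, we conclude that $y_t\to v$. Therefore $x=\lim M(y_t)=M(v)$.
\end{proof}

For prox-regular functions and for the amenable functions in Corollary~\ref{cor:classes}\as{a},\as{b}, both regularity requirements in Theorem~\ref{thm:tilt} hold automatically. A stationary point $\ox$ of such a function is thus tilt-stable with modulus $\kappa$ if and only if $\qua_{1/\kappa}f(\ox|0)$ is nonnegative.

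\section{Conclusions and Future Research}\label{sec:end}

Quadratic bundles can certify variational $s$-convexity without a prior lower bound on curvature. They have to be supplemented by a first-order inequality with slope $\eta<R$ and by the proximality of almost all convexified subgradients, and both supplements are necessary. The resulting criterion applies to every l.s.c.\ function on $\R^n$ and is exact at every level $s$.

Two questions remain open. The first is whether the convex hull in \eqref{ae} can be avoided by assuming instead that the pairs in $\gph\partial f\setminus\gph\widehat\partial f$ form a set of zero $\mathcal H^{n-1}$ measure. The second concerns Hilbert spaces. Our proof uses finite dimensionality in Alexandrov's theorem, in the choice of a generic tilt, and in several compactness arguments, so an extension would require new tools.

\end{document}
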